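\documentclass[onecolumn, 12pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\Cb{\overline{C}}
\def\EE{\mathbf{E}}
\def\N{\mathcal{N}}
\def\S{\mathcal{S}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{Low-Rate Feedback Achieves the Cutset Bound $\Cb$ of the $N$-Relay Gaussian Diamond Network Within $O(\log \Cb)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $N$-relay Gaussian diamond network, a single-antenna source reaches a single-antenna destination through $N$ parallel relays. For arbitrary channel gains, known strategies come within $O(\log N)$ bits of the cutset bound $\Cb$. In a large network this gap can be of the same order as $\Cb$, so that even the leading term of the capacity is left undetermined.

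We show that the dependence on $N$ disappears if each relay has a noiseless feedback link of rate $\rho>0$ to the source. Such links do not change the cutset bound. For every $N$ and all channel gains, they allow us to achieve it within $3\log(1+\Cb)+7+\log\frac{1}{1-2^{-\rho}}$ bits. In our strategy, groups of relays coherently amplify different layers of the source signal, and the source arranges for each group to cancel the noise forwarded by the preceding groups. We also determine how much feedback can help at high rates. Without it, the capacity is always at least $\Cb/2-O(\log\Cb)$, and on some networks it is at most $\Cb/2+O(1)$. Thus feedback of vanishing rate per relay can asymptotically double the capacity, and no amount of it can do more.
\end{abstract}

\section{Introduction}
The capacity of a Gaussian relay network with $N$ relays is within $O(N)$ bits of the cutset bound \cite{adt,nnc}. Chern and \"Ozg\"ur \cite{co} asked whether this gap can be made smaller. For the diamond network, in which a broadcast channel to the relays is followed by a multiple access channel to the destination, they reduced it to $2\log N$ bits.

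A gap of order $\log N$ is nevertheless as large as the benefit of having many relays. Combining $N$ comparable observations gains $\log N$ bits, and so does beamforming from $N$ comparable transmitters. If the channel gains are at most polynomial in $N$, the cutset bound $\Cb$ is itself $O(\log N)$. This leads to the following question: can a relaying strategy collect the combining and beamforming gains promised by the cutset bound, whatever the number of relays and however unequal their channels?

Amplify-and-forward collects both gains for one group of similar relays. When the relays are dissimilar, different groups must carry different parts of the message, and the noise amplified by one group buries the signals of the weaker groups. Decoding at the relays removes this noise but gives up the combining gain. Quantizing and re-encoding with independent codebooks gives up the beamforming gain.

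In this paper we resolve the conflict with a low-rate feedback link from each relay to the source. The source learns the noise that one group is about to forward. Before that group transmits, the source sends the remaining error to a second group, then the error of the second group to a third, and so on. All groups transmit together, and their errors cancel in the air. With one bit of feedback per relay and channel use, this achieves $\Cb-3\log(1+\Cb)-8$ bits on every diamond network. The gap depends on the network only through $\Cb$. For gains polynomial in $N$ it is $O(\log\log N)$.

We then show that the feedback cannot be dispensed with. Without it, half of the cutset bound is always achievable up to a logarithmic term, and there are networks in which no code achieves more than half plus a constant. We do not settle the remaining question of whether some other formula approximates the capacity \emph{without} feedback within a gap independent of $N$.

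Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:scheme} describes the strategy, and Section~\ref{sec:cut} compares it with the cutset bound. Section~\ref{sec:nofb} treats the network without feedback. The converse needed there is proved in the appendix.

\subsection{Related Work on the Diamond Network}
The network is due to Schein and Gallager \cite{schein}. Logarithmic gaps were obtained in \cite{co} and, for quantize-map-and-forward, in \cite{sengupta}. Li and Kim \cite{likim} added beamforming to partial decode-and-forward and obtained $\frac12\log N$ bits per real dimension, which corresponds to $\log N$ in our complex model. For arbitrary gains we know of no earlier gap of smaller order, with or without feedback.

When all relays have the same gains, Niesen and Diggavi \cite{nd} obtained a gap independent of $N$. They observed that the conditioning on relay inputs in the cutset bound must be retained. Our Lemma~\ref{lem:cut} extends this observation to unequal gains. Amplify-and-forward with many relays was studied earlier in \cite{gv}. For general topologies, the gap can be bounded in terms of the degrees of freedom of minimum cuts \cite{koe}, but in the worst case it is linear in $N$ \cite{wo}. Indeed, no algorithm approximates the capacity of general Gaussian networks within $o(N)$ bits \cite{wydaeghe}.

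Feedback in the single-relay channel was studied in \cite{ceg}, and feedback from the relay to the source in \cite{gb}. Our strategy borrows the repeated transmission of a scaled error from Schalkwijk and Kailath \cite{sk}, and the cancellation of interference known to the encoder from Costa \cite{costa}. Modulo operations were combined with coherent relaying in \cite{kochman}. We use Poisson point processes in place of lattices, as in \cite{ab}. Our converse uses reverse hypercontractivity, which Liu and \"Ozg\"ur \cite{lo} introduced for relay channels, and projections of the score function in the manner of \cite{jb}.

\section{Model}\label{sec:model}
The source transmits $X$ and relay $i\in\{1,\dots,N\}$ transmits $X_i$. The gains are fixed, nonzero and known to all nodes, so each relay can undo the phases of its two channels. After normalization,
\[
Y_i[t]=\sqrt{a_i}\,X[t]+Z_i[t],\qquad
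Y[t]=\sum_{i=1}^N\sqrt{b_i}\,X_i[t]+Z[t].
\]
Here $Y_i$ is received by relay $i$ and $Y$ by the destination, and $a_i,b_i>0$ are the link SNRs. The noises are independent $\mathcal{CN}(0,1)$ variables. Every transmitter has average power at most one. Logarithms are to base two, except for $\ln$.

Each relay has its own noiseless link to the source, carrying $\rho$ bits per channel use. The symbols and feedback bits of a relay are functions of its past observations. The symbols of the source are functions of a uniform message and the feedback already received. We write $C_\rho$ for the supremum of the rates at which the destination can decode with vanishing average error probability. Thus $C_0$ is the ordinary capacity.

The cutset bound is
\[
\Cb=\sup\ \min_{\Lambda\subseteq\{1,\dots,N\}} I(X,X_\Lambda;Y,Y_{\Lambda^c}\mid X_{\Lambda^c}),
\]
where the supremum is over joint input distributions satisfying the power constraints. Observations made by the source appear in none of these terms. Hence $C_\rho\le\Cb$ for every $\rho$, even if the source sees all past $Y_i$ exactly \cite[Chs.~18--19]{egk}.

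\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:fb}
For every $N$, all gains and every feedback rate $\rho>0$,
\[
\Cb\ \ge\ C_\rho\ \ge\ \Cb-3\log(1+\Cb)-7-\log\frac1{1-2^{-\rho}} .
\]
\end{theorem}

\begin{remark}\label{rem:rate}
For $\Cb\ge1$ and $\rho=1/\Cb$, the gap is at most $4\log(1+\Cb)+8$. So $C_\rho/\Cb\to1$ along \emph{every} sequence of networks with $\Cb\to\infty$, although the feedback rate of each relay tends to zero. The total feedback rate $N\rho$ need not be small.
\end{remark}

\begin{theorem}\label{thm:nofb}
Without feedback, every diamond network satisfies
\[
C_0\ \ge\ \tfrac12\Cb-\tfrac32\log(1+\Cb)-4 .
\]
Conversely, there are an absolute constant $c$ and networks with arbitrarily large $\Cb$ for which $C_0\le\frac12\Cb+c$.
\end{theorem}

\begin{remark}
Together, the theorems show that $C_\rho/C_0\le2+o(1)$ as $\Cb\to\infty$, uniformly in $N$, $\rho$ and the gains. On the networks of Theorem~\ref{thm:nofb} the ratio tends to $2$ already for $\rho=1/\Cb$.
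\end{remark}

\section{Amplify-and-Forward with Noise Cancellation}\label{sec:scheme}
Fix $0<\theta<1-2^{-\rho}$ and put $\alpha_i=\theta a_i$. This will be the SNR of relay $i$ after it quantizes its observation coarsely enough to feed it back.

\begin{definition}\label{def:chain}
Fix an integer $L\ge1$ and a number $\kappa\ge3$. For integers $0\le k<l\le L$, a \emph{$(k,l)$-beam} is a vector $w\ge0$ such that
\[
\sum_i w_i=1,\qquad \sum_i\frac{w_i^2}{\alpha_i}\le\frac{4^{-l}}{\kappa},
\]
and, if $k>0$, such that $w_i=0$ unless $\alpha_i>\kappa4^k$. A \emph{chain} consists of integers $0=k_1<\dots<k_{m+1}=L$ with $m\le\kappa/3$, and a $(k_j,k_{j+1})$-beam $w^j$ for each $j\le m$, such that
\begin{equation}\label{eq:power}
2^L\sum_{j=1}^m w_i^j\sqrt{4^{-k_j}+1/\alpha_i}\ \le\ \sqrt{b_i}\qquad\text{for all } i .
\end{equation}
\end{definition}

A $(k,l)$-beam forwards a layer of power $4^{-k}$ with noise well below $4^{-l}$. The condition on its support lets each of its relays remove the stronger layers first.

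\begin{proposition}\label{prop:scheme}
If a chain exists, then $C_\rho\ge2L-2$.
\end{proposition}

We code over blocks of length $T\to\infty$. A random vector $u\in\mathbb C^T$ \emph{has power} $P$ if $\|u\|^2/T\to P$ in probability. If two vectors with finite powers are independent and one of them is isotropic, their inner product is $o(T)$ in probability, so their powers add.

A \emph{$D$-quantizer} is a homogeneous Poisson process $\Pi$ in $\mathbb C^T$ with one point on average in a ball of radius $\sqrt{TD}$. We write $Q(x)$ for its point nearest to $x$.

\begin{lemma}\label{lem:poisson}
Let $\xi$ be independent of $\Pi$, let $x$ be a function of $\xi$, and put $e=Q(x)-x$.
\begin{enumerate}
\item The error $e$ is independent of $\xi$, is isotropic, and has power $D$.
\item Given $(\xi,e)$, any ball of radius $\sqrt{Tr}$ contains on average at most $(r/D)^T$ points of $\Pi$ other than $Q(x)$.
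\item If $z$ is a function of $\xi$ with power less than $D$, then $Q(Q(x)+z)=Q(x)$ with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The law of $\Pi$ is invariant under translations and rotations, and $\Pr[\|e\|^2>Tr]=\exp(-(r/D)^T)$. This proves 1). Given $(\xi,e)$, the other points form a Poisson process of the same intensity outside the ball of radius $\|e\|$ about $x$. This proves 2). For 3), apply 2) to the ball of radius $\|z\|$ about $Q(x)+z$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:scheme}]
We send $B$ messages in $B+2m-1$ blocks. All quantizers and codebooks are independent, and are drawn afresh for each block or message.

\emph{Parameters.} Let $P_j=4^{-k_j}$ and
\[
D_j=(1+1/\kappa)P_{j+1}<P_j,\qquad \nu_j=\sum_i (w_i^j)^2/\alpha_i\le P_{j+1}/\kappa .
\]
Starting from $\sigma_1^2=4^L/2$, define
\[
\sigma_{j+1}^2=\sigma_j^2\,\frac{D_j+\nu_j}{P_j+\nu_j},\qquad
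\beta_j=\frac{\sqrt{P_j-D_j}}{\sigma_j},\qquad
\gamma_j=\frac{\beta_j\sigma_j^2}{P_j+\nu_j}.
\]
Then $\sigma_{j+1}^2/P_{j+1}\le(1+2/\kappa)\sigma_j^2/P_j$, and $(1+2/\kappa)^m\le e^{2/3}<2$. Therefore $\sigma_j^2\le4^LP_j$ for $j\le m+1$. Since $\gamma_j^2\le\sigma_j^2/P_j$, we obtain
\begin{equation}\label{eq:params}
\gamma_j\le2^L,\qquad \sigma_{m+1}^2\le1 .
\end{equation}

\emph{Feedback.} At the end of each block, relay $i$ replaces $Y_i$ by its nearest point $\hat Y_i$ in a $(1/\theta-1)$-quantizer. Put
\[
\hat Z_i=\hat Y_i/\sqrt{a_i}-X .
\]
By Lemma~\ref{lem:poisson}, the $\hat Z_i$ are isotropic with powers $1/\alpha_i$. They are independent of each other, of the past, and of all the quantizers used by the source in this block.

The points of the relay's quantizer carry independent uniform labels of $\lfloor\rho T\rfloor$ bits. During the next block the relay feeds back the label of $\hat Y_i$. The source looks for a point with this label within distance $\sqrt{Tr}$ of $\sqrt{a_i}X$. Since $1/(1-\theta)<2^\rho$, we can choose $r>1/\theta$ with $r/(1/\theta-1)<2^\rho$. By part 2) of the lemma, the source then recovers $\hat Y_i$, and hence $\hat Z_i$, with probability tending to one.

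\emph{Source.} Each message has a codebook of rate $R$, drawn independently and uniformly from the ball of radius $\sqrt T\sigma_1$. Let $E_1(q)$ be the codeword for the $q$th message. This is the vector that we want the destination to receive. Its $j$th residual $E_j(q)$, defined below, is sent in layer $j$ of block $q+2(j-1)$.

In block $\tau\le B+2m-2$, let $r_j=\beta_jE_j(q)$ with $q=\tau-2(j-1)$. If $q\notin\{1,\dots,B\}$, let $r_j=0$. Using a $D_j$-quantizer $Q_j$ for layer $j$, the source puts $S_{m+1}=0$ and computes, for $j=m,\dots,1$ in this order,
\[
c_j=Q_j(r_j-S_{j+1}),\qquad S_j=c_j+S_{j+1}.
\]
It transmits $X=S_1=c_1+\dots+c_m$. Observe that $S_j=r_j+e_j$, where $e_j$ is the quantization error. When the feedback for this block has arrived, the source computes $\Xi_j=\sum_iw_i^j\hat Z_i$ and
\begin{equation}\label{eq:residual}
E_{j+1}(q)=E_j(q)-\gamma_j(S_j+\Xi_j).
\end{equation}
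This vector is available in time for block $\tau+2$.

\emph{Relays.} If $w_i^j>0$, relay $i$ starts from $\hat Y_i/\sqrt{a_i}=S_1+\hat Z_i$. It decodes $c_1,\dots,c_{j-1}$ in turn by applying $Q_1,\dots,Q_{j-1}$, subtracting each before decoding the next. This leaves $S_j+\hat Z_i$. In block $q+2m-1$ it transmits
\[
X_i=\frac1{\sqrt{b_i}}\sum_{j=1}^m\gamma_jw_i^j\,(S_j+\hat Z_i),
\]
where the $j$th term is taken from block $q+2(j-1)$. The weights of each beam sum to one, so \eqref{eq:residual} shows that the destination receives
\begin{equation}\label{eq:received}
Y=\sum_j\gamma_j(S_j+\Xi_j)+Z=E_1(q)-E_{m+1}(q)+Z .
\end{equation}

\emph{Analysis.} It suffices to analyze the ideal system in which the source is given the $\hat Y_i$ and the relays are given the $c_j$ that they need. The actual system agrees with it until the first decoding failure.

The vectors $E_j(q)$, $e_j$ and $\Xi_j$ are independent. The last two are isotropic with powers $D_j$ and $\nu_j$. Moreover,
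\[
E_{j+1}(q)=(1-\gamma_j\beta_j)E_j(q)-\gamma_j(e_j+\Xi_j),\qquad
1-\gamma_j\beta_j=\frac{D_j+\nu_j}{P_j+\nu_j}.
\]
By induction, $E_j(q)$ has power $\sigma_j^2$. Hence $S_j$ has power $P_j$, or $D_j$ when $r_j=0$.

Suppose that $w_i^j>0$ and $j'<j$. Then $1/\alpha_i<P_j/\kappa\le P_{j'+1}/\kappa$. When relay $i$ decodes $c_{j'}$, the disturbance is $S_{j'+1}+\hat Z_i$, whose power is therefore less than $D_{j'}$. This disturbance and $r_{j'}-S_{j'+1}$ are jointly independent of the quantizer $Q_{j'}$. By part 3) of Lemma~\ref{lem:poisson}, decoding succeeds with probability tending to one.

By \eqref{eq:params} and \eqref{eq:received}, $Y-E_1(q)$ has power at most $2$. The destination looks for a codeword within distance $\sqrt{T(2+\delta)}$ of $Y$. Each wrong codeword is independent of $Y$ and qualifies with probability at most $((2+\delta)/\sigma_1^2)^T$. For small $\delta$, every $R<\log(\sigma_1^2/2)=2L-2$ is thus decoded reliably.

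The source has power at most $P_1=1$ in each block. By the triangle inequality, \eqref{eq:power} and \eqref{eq:params}, the same bound holds asymptotically for each relay. Every transmitter is idle in at least one block. We can therefore silence any node that is about to exceed its total energy budget, and the probability of doing so tends to zero. The power constraints now hold for every realization, so we may fix quantizers, labels and codebooks for which the error probability tends to zero. Letting $B\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Discussion}\label{sec:example}
Consider the network $\mathcal D(M,n)$ with $n\ge M$ weak relays and one strong relay, numbered $0$:
\[
a_i=b_i=M/n\quad(1\le i\le n),\qquad a_0=M^2,\qquad b_0=M .
\]
The strong relay alone delivers about $\log M$ bits. The weak relays alone do the same by amplify-and-forward. Their signal arrives with power of order $M^2$ and their noise with power of order $M$. That noise is as strong as anything the strong relay can send.

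With feedback, the strong relay has just enough power to \emph{cancel} the noise, and the two rates add. To check this, let $M=4^{k+2}$ with $k\ge1$, and take $\theta=1/2$, $\kappa=6$ and $L=2k+1$. Uniform weights on the weak relays form a $(0,k)$-beam, because $2/M\le4^{-k}/6$. The strong relay alone forms a $(k,L)$-beam, because $M^2/2>6\cdot4^k$ and $2/M^2\le4^{-L}/6$. With $4^L=M^2/64$, condition \eqref{eq:power} reads
\[
\frac{M^2}{64n^2}\Big(1+\frac{2n}M\Big)\le\frac Mn,\qquad
\frac{M^2}{64}\Big(\frac{16}M+\frac2{M^2}\Big)\le M ,
\]
and both inequalities hold. For $\rho>1$, Proposition~\ref{prop:scheme} gives
\begin{equation}\label{eq:example}
\Cb\ge C_\rho\ge2\log M-8 .
\end{equation}

\section{From the Cutset Bound to a Chain}\label{sec:cut}
We now find a chain in an arbitrary network. The first step is to evaluate the cutset bound on a random cut. The relays placed on the destination side give an inverse-probability estimate \cite{ht} of the signal sent by the others.

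\begin{lemma}\label{lem:cut}
For every set $\S$ of relays and all $p_i\in(0,1]$, $i\notin\S$,
\[
2^{\Cb}\le\Big(1+\sum_{i\notin\S}p_ia_i\Big)
\Big(1+\Big(\sum_{i\in\S}\sqrt{b_i}\Big)^2+\sum_{i\notin\S}\frac{1-p_i}{p_i}\,b_i\Big).
\]
\end{lemma}

\begin{IEEEproof}
Fix an input distribution and write $U_i=\sqrt{b_i}X_i$. Suppose that $\S\subseteq\Lambda$. Subtracting a function of $X_{\Lambda^c}$ from $Y$ and applying the Gaussian entropy bound gives
\[
I(X,X_\Lambda;Y,Y_{\Lambda^c}\mid X_{\Lambda^c})\le
\log\Big(1+\sum_{i\in\Lambda^c}a_i\Big)
+\log\Big(1+\EE\Big|\sum_iU_i-\sum_{i\in\Lambda^c}\frac{U_i}{p_i}\Big|^2\Big).
\]
Place each $i\notin\S$ in $\Lambda^c$ independently with probability $p_i$. For these $i$, the coefficients of $U_i$ in the last expression are independent, with mean zero and variance $(1-p_i)/p_i$. The mean square, averaged over $\Lambda$, is therefore
\[
\EE\Big|\sum_{i\in\S}U_i\Big|^2+\sum_{i\notin\S}\frac{1-p_i}{p_i}\,\EE|U_i|^2 .
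\]
The minimum over cuts is at most the average over cuts. Jensen's inequality and the power constraints finish the proof.
\end{IEEEproof}

For the rest of this section $\theta$ may be any number in $(0,1]$. Put $\Gamma=\theta2^{\Cb}$. Lemma~\ref{lem:cut} remains true with $\Gamma$ in place of $2^{\Cb}$ and $\alpha_i$ in place of $a_i$. Given $L$, let
\[
\kappa=3L,\qquad \mu=\frac1{2^{L+1}\sqrt{4\kappa+1}},\qquad
u_i=\mu\sqrt{\alpha_ib_i},\qquad \lambda_k=\frac1{\kappa4^{k+1}} .
\]
Divide the relays into the classes
\[
\N_0=\{i:\alpha_i\le4\kappa\},\qquad
\N_j=\{i:\kappa4^j<\alpha_i\le\kappa4^{j+1}\}\quad(j\ge1).
\]
For $0\le j\le k<L$, consider the conditions
\[
(A_k):\ \sum_{i:\,\alpha_i>\kappa4^{k+1}}\sqrt{b_i}\ge6\cdot2^{L-k},
\qquad\quad
(B_{j,k}):\ \sum_{i\in\N_j}\min(u_i,\lambda_k\alpha_i)\ge1 .
\]
The first says that the relays with good source links have enough power. The second says that one class of relays with poorer source links can make up for them by combining.

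\begin{lemma}\label{lem:dichotomy}
Suppose that $\Gamma\ge F(L):=13L^2(4L+37)4^L$. Then for every $0\le k<L$, either $(A_k)$ holds or $(B_{j,k})$ holds for some $j\le k$.
\end{lemma}

\begin{IEEEproof}
Suppose that all these conditions fail for some $k$. Write $\lambda=\lambda_k$. Let $\S=\{i:\alpha_i>\kappa4^{k+1}\}$, and let $p_i=\min(1,u_i/(\lambda\alpha_i))$ for $i\notin\S$. The complement of $\S$ is $\N_0\cup\dots\cup\N_k$, so
\[
\sum_{i\notin\S}\min(u_i,\lambda\alpha_i)<L .
\]
Consequently,
\[
1+\sum_{i\notin\S}p_i\alpha_i<1+L/\lambda\le13L^24^k .
\]
If $p_i<1$, then $u_i<\lambda\alpha_i$ and $b_i/p_i=\lambda u_i/\mu^2$. Hence
\[
\sum_{i\notin\S}\frac{1-p_i}{p_i}\,b_i<\frac{\lambda L}{\mu^2}=\Big(4L+\frac13\Big)4^{L-k}.
\]
The failure of $(A_k)$ gives $(\sum_{i\in\S}\sqrt{b_i})^2<36\cdot4^{L-k}$, and also $1\le4^{L-k}/4$. The second factor in Lemma~\ref{lem:cut} is thus less than $(4L+37)4^{L-k}$. We conclude that $\Gamma<F(L)$, a contradiction.
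\end{IEEEproof}

\begin{lemma}\label{lem:chain}
If $\Gamma\ge F(L)$, then a chain exists.
\end{lemma}

\begin{IEEEproof}
Suppose that $(B_{j,k})$ holds. Normalize the numbers $\min(u_i,\lambda_k\alpha_i)$, $i\in\N_j$, to have sum one. The resulting weights satisfy $w_i\le\lambda_k\alpha_i$, so they form a $(j,k+1)$-beam. They also satisfy $w_i\le u_i$, whence
\begin{equation}\label{eq:Bpower}
2^Lw_i\sqrt{4^{-j}+1/\alpha_i}\le2^L\mu\sqrt{b_i}\sqrt{4\kappa+1}=\tfrac12\sqrt{b_i}.
\end{equation}

For the other condition, order the relays by decreasing $\alpha_i$. Represent them by consecutive intervals $I_i$ of lengths $\sqrt{b_i}$ on the half-line, starting at zero. The intervals $J_k=(3\cdot2^{L-k},6\cdot2^{L-k}]$ are disjoint. If $(A_k)$ holds, then $J_k$ is covered by relays with $\alpha_i>\kappa4^{k+1}$. The weights $w_i=|I_i\cap J_k|/|J_k|$ then form a $(k,k+1)$-beam, and
\begin{equation}\label{eq:Apower}
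2^Lw_i\sqrt{4^{-k}+1/\alpha_i}\le\tfrac13\sqrt{1+1/(4\kappa)}\,|I_i\cap J_k|\le\tfrac12|I_i\cap J_k| .
\end{equation}

By Lemma~\ref{lem:dichotomy}, for each $l\in\{1,\dots,L\}$ one of these constructions gives a $(j,l)$-beam with $j<l$. Start from $l=L$ and repeatedly replace $l$ by $j$ until reaching zero. This selects at most $L=\kappa/3$ beams, with distinct first indices. Each class is therefore used by at most one beam of type $B$, which contributes at most $\frac12\sqrt{b_i}$ to \eqref{eq:power}. By \eqref{eq:Apower}, the beams of type $A$ together contribute at most $\frac12|I_i|=\frac12\sqrt{b_i}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fb}]
Fix $\theta<1-2^{-\rho}$ and let $g=\log\Gamma\le\Cb$. We claim that $C_\rho\ge g-3\log(1+\Cb)-7$. If $\Gamma<F(1)=2132$, the right side is negative. Otherwise, let $L$ be the largest integer with $F(L)\le\Gamma$. Then $2L\le g-9$, so $L+1\le(g-7)/2$. By the inequality of arithmetic and geometric means,
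\[
2^g<F(L+1)\le6.5\,(g-7)^2(g+11.5)\,4^{L+1}\le6.5\,g^34^{L+1}.
\]
Therefore
\begin{equation}\label{eq:L}
2L-2>g-3\log g-7 .
\end{equation}
The claim follows from Lemma~\ref{lem:chain} and Proposition~\ref{prop:scheme}. Now let $\theta$ increase to $1-2^{-\rho}$.
\end{IEEEproof}

\section{The Network Without Feedback}\label{sec:nofb}
The converse part of Theorem~\ref{thm:nofb} follows from \eqref{eq:example} and the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:converse}
There is an absolute constant $c'$ such that, for every $M\ge1$ and all sufficiently large $n$, the network $\mathcal D(M,n)$ has $C_0\le\log M+c'$.
\end{lemma}

For the lower bound, use Section~\ref{sec:cut} with $\theta=1$. If $2^{\Cb}<F(1)$, the asserted bound is negative. Otherwise choose $L$ as above. By \eqref{eq:L}, it suffices to show that $C_0\ge L-1$. Let $h=\lceil L/2\rceil$.

Suppose first that $(B_{j,k})$ holds for some pair with $k+1-j\ge h$, and let $w$ be the corresponding beam. The source uses a Gaussian codebook of power $4^{-j}$, and relay $i$ sends $2^Lw_iY_i/\sqrt{a_ib_i}$. This is feasible by \eqref{eq:Bpower}. The end-to-end SNR is at least
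\[
\frac{4^{L-j}}{1+4^{L-k-1}/\kappa}\ge\frac34\,4^h ,
\]
so the rate is at least $2h-1\ge L-1$.

Suppose instead that there is no such pair, and put $L'=L-h+1$. We claim that
\begin{equation}\label{eq:df}
\sum_{i:\,a_i>\kappa4^{r+1}}\sqrt{b_i}\ge2^{L'-r+1}\qquad(0\le r<L').
\end{equation}
Apply Lemma~\ref{lem:dichotomy} with $k=r+h-1$, so that $L-k=L'-r$. Condition $(A_k)$ implies \eqref{eq:df} directly. If $(B_{j,k})$ holds, then $j\ge r+1$, so every relay in $\N_j$ occurs in \eqref{eq:df}. Moreover, $\sum_{\N_j}u_i\ge1$ and $a_i\le\kappa4^{j+1}$ give $\sum_{\N_j}\sqrt{b_i}\ge2^{L-j+1}\ge2^{L-k+1}$. This proves the claim.

Now use partial decode-and-forward with degraded message sets, as in \cite{likim}. The source superposes Gaussian layers $r=0,\dots,L'-1$ with powers $3\cdot4^{-r-1}$. Each has rate just below $2-\log(1+1/\kappa)$. A relay with $a_i>\kappa4^{r+1}$ can successively decode layers $0,\dots,r$.

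Let $J'_r=(2^{L'-r},2^{L'-r+1}]$. By \eqref{eq:df}, this interval is covered by the intervals $I_i$ of relays that decode layer $r$. These relays re-encode the layer with a common unit-power Gaussian codebook, relay $i$ using amplitude $|I_i\cap J'_r|/\sqrt{b_i}$. The amplitudes of each relay sum to at most one. Layer $r$ arrives with power $4^{L'-r}$, which is at least three times the total power of the noise and the later layers. The destination can therefore decode all layers successively, and
\[
C_0\ge2L'-L'\log(1+1/\kappa)\ge2L'-1\ge L .
\]
This proves Theorem~\ref{thm:nofb}.

\section{Conclusion}
With low-rate feedback from the relays to the source, the cutset bound gives the capacity of every Gaussian diamond network up to a term logarithmic in the bound itself, however many relays there are. Without feedback it can overstate the capacity by a factor of two at high rates, and this is the worst case. Two questions remain open. We do not know whether the term $3\log(1+\Cb)$ can be replaced by a constant. We also have no formula that approximates $C_0$ on all diamond networks within a gap independent of $N$.

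\appendix[Proof of Lemma~\ref{lem:converse}]
Fix a code of length $T$ without feedback. We allow each relay to use its entire received block. Identify blocks with vectors in $\mathbb R^d$, $d=2T$, scaled so that the noises are standard Gaussian. Information is measured in nats. By Fano's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
I(X;Y)\le\frac d2\ln M+O(d).
\end{equation}
Constants in $O(\cdot)$ are absolute. A term $o(d)$ is at most $d$ times a function of $(M,n)$ that tends to zero as $n\to\infty$ with $M$ fixed. It is thus uniform in $d$ and in the code.

Put $a=M/n$ and $U_i=\sqrt{b_i}X_i$. Then $\EE\|U_0\|^2\le Md$, and $\EE\|U_i\|^2\le ad$ for $i\ge1$. The $U_i$ are independent given $X$. All sums below run over the weak relays. Let
\[
V=\sum_iU_i+Z,\qquad\text{so that } Y=V+U_0 .
\]

We use four standard facts. In the first two, $Z=\sqrt rZ'+\sqrt{1-r}Z''$, with $Z',Z''$ independent standard Gaussian vectors and $0<r<1$.
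\begin{itemize}
\item[(F1)] Conditioning on $Z'$ multiplies the mean square of the degree-$k$ Hermite component of a function of $Z$ by $r^k$, and keeps the components orthogonal. In particular, it multiplies variances by at most $r$.
\item[(F2)] Reverse hypercontractivity \cite{borell}: for $f>0$,
\[
\EE\ln\EE[f(Z)\mid Z']\ge\frac1{1-r}\ln\EE f(Z)^{1-r}.
\]
\item[(F3)] The I-MMSE identity \cite{gsv}: if $W$ is standard Gaussian and independent of $U$, then the derivative in $\gamma$ of $I(U;U+W/\sqrt\gamma)$ is half the minimum mean square error of $U$ given $U+W/\sqrt\gamma$.
\item[(F4)] If $V$ has Fisher information matrix $J$ and $\Psi\sim N(0,\Sigma)$ is independent of $V$, with $\Sigma\succ0$, then
\[
h(V+\Psi)\le h(V)+\frac d2\ln\big(1+\tr(\Sigma J)/d\big).
\]
This follows from de Bruijn's identity and the Fisher information inequality \cite{dct}, after whitening $\Psi$.
\end{itemize}

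\subsection{Side Information}
Let $W_i$ be fresh standard Gaussian vectors, and define
\[
O_i=U_i+\sqrt y\,W_i,\qquad R_i=U_i-\EE[U_i\mid O_i],\qquad
\Delta_i=\EE[U_i\mid O_i,X]-\EE[U_i\mid O_i].
\]
By (F3), the derivative of $I(X;O_i)=I(U_i;O_i)-I(U_i;O_i\mid X)$ with respect to $1/y$ is $\frac12\EE\|\Delta_i\|^2$. Also $\sum_iI(X;O_i)\le\sum_iI(X;Y_i)\le Md/2$. We can therefore fix $y\in[Ma,2Ma]$ such that
\begin{equation}\label{eq:Delta}
\sum_i\EE\|\Delta_i\|^2\le2M^2ad=o(d).
\end{equation}
We take $n$ large enough that $a,y\le1/2$.

Let $G=(G_1,G_2)$, where $G_1$ and $G_2$ are observations of $X$ in fresh independent standard Gaussian noises. Then $I(X;G)=O(d)$. For a function $f(Y_i,W_i)$, define
\[
\widetilde f(g)=\EE f\big(\sqrt a\,g+\sqrt{1-a}\,Z_i,\ W_i\big).
\]
Given $X$, the vector $\sqrt aG_1+\sqrt{1-a}Z_i$ has the law of $Y_i$. Hence $\EE[\widetilde f(G_1)\mid X]=\EE[f\mid X]$. By (F1), the conditional variance of $\widetilde f(G_1)$ is at most $a$ times that of $f$. The same holds for $G_2$.

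We first show that $O=(O_1,\dots,O_n)$ adds little information:
\begin{equation}\label{eq:O}
I(X;O\mid G)\le d .
\end{equation}
Fix $X=x$ and $i$. Let $f_o(Y_i)=p(o\mid Y_i)/p(o\mid x)$, where $p$ denotes a conditional density of $O_i$. Then $\EE f_o=1$, so (F2) and Jensen's inequality give
\[
-\EE\ln\widetilde f_o(G_1)\le-\frac1{1-a}\ln\EE[f_o\,f_o^{-a}]\le\frac a{1-a}\,\EE[f_o\ln f_o].
\]
Average over $o\sim p(\cdot\mid x)$ and then over $x$. The right side becomes $\frac a{1-a}I(Y_i;O_i\mid X)$. The left side becomes the expected divergence of $p(\cdot\mid X)$ from the density $q_i(o\mid G_1)=p(o\mid X)\widetilde f_o(G_1)$, which depends on $G_1$ alone. Using $\prod_iq_i$ as a reference distribution,
\[
I(X;O\mid G)\le2a\sum_iI(Y_i;O_i\mid X)\le2a\cdot\frac{nad}{2y}\le d .
\]

\subsection{The Second Moment of the Residuals}
Define the matrices
\[
K=\sum_i\EE[R_iR_i^{\mathsf T}\mid X],\qquad
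\widetilde K=\sum_i\widetilde{R_iR_i^{\mathsf T}}(G_1).
\]
We have $\EE[\widetilde K\mid X]=K$. We claim that, in trace norm,
\begin{equation}\label{eq:shape}
\EE\|\widetilde K-K\|_1=o(d).
\end{equation}

Fix $i$ and let $s=\sqrt a$. We compute the $i$th terms using the representation
\[
Z_i=\sqrt s\,B+\sqrt{1-s}\,B',\qquad B=\sqrt s\,(G_1-X)+\sqrt{1-s}\,B'',
\]
with fresh standard Gaussians $B',B''$. Put $H=\EE[R_iR_i^{\mathsf T}\mid X,B]/y$. The $i$th terms of $\widetilde K$ and $K$ are then $y\EE[H\mid X,G_1]$ and $y\EE[H\mid X]$.

Draw $W^*$ from the conditional law of $W_i$ given $O_i$, using fresh randomness. It is standard Gaussian. Since $R_i/\sqrt y=\EE[W_i\mid O_i]-W_i$, Jensen's inequality gives
\[
H\preceq2I+2H^*,\qquad H^*=\EE[W^*W^{*\mathsf T}\mid X,B].
\]
The Gaussian entropy bound and data processing show that the eigenvalues $\eta_k$ of $H^*$ satisfy
\[
\tfrac12\EE\sum_k(\eta_k-1-\ln\eta_k)\le I(W^*;X,B)\le I(Y_i;X,B)\le\frac d2\ln\frac{1+a}{1-s}=o(d).
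\]
Since $(\eta-2)_+\le2(\eta-1-\ln\eta)$, it follows that $\EE\tr(H-6I)_+=o(d)$.

The remaining part $H^\flat=H-(H-6I)_+$ has squared Frobenius norm at most $36d$. Applying (F1) to its entries, and then Cauchy--Schwarz, gives
\[
\EE\big\|\EE[H^\flat\mid X,G_1]-\EE[H^\flat\mid X]\big\|_1\le6\sqrt s\,d=o(d).
\]
The $i$th term therefore contributes $y\cdot o(d)$ to \eqref{eq:shape}, uniformly in $i$. As $ny\le2M^2$, the claim follows.

\subsection{The Residuals Act as Gaussian Noise}
Let $J=J(X)$ be the Fisher information matrix of $V$ given $X$. We prove that
\begin{equation}\label{eq:fisher}
\EE\tr(KJ)\le d+o(d).
\end{equation}

Condition on $X=x$ until further notice. The score of $V$ is $\varphi=-\EE[Z\mid V]$. It has mean zero and covariance $0\prec J\preceq I$, and $\EE[\varphi Z^{\mathsf T}]=-J$. Put
\[
\varphi_i=\EE[\varphi\mid U_i],\qquad \ell=\EE[\varphi\mid Z],\qquad
\psi_i=\EE[\varphi\mid U_i,Z]-\varphi_i-\ell .
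\]
By independence these are mutually orthogonal projections of $\varphi$. Thus $\EE\|\ell\|^2\le d$ and $\sum_i\EE\|\psi_i\|^2\le d$.

Write $Z=\sqrt yZ'+\sqrt{1-y}Z''$. The Hermite expansion of $\ell$ begins with $-JZ$, and $\psi_i$ has no component of degree zero in $Z$. By (F1),
\[
\EE[\varphi\mid U_i,Z']=\varphi_i-\sqrt y\,JZ'+\epsilon_i,\qquad
\EE\|\epsilon_i\|^2\le y^2d+y\,\EE\|\psi_i\|^2 .
\]
The left side is a function of $O_i'=U_i+\sqrt yZ'$ alone, because $V-O_i'$ is independent of $(U_i,Z')$. Substituting $\sqrt yZ'=O'_i-U_i$, we find that $\varphi_i+JU_i+\epsilon_i$ is also a function of $O'_i$. It is therefore orthogonal to $R'_i=U_i-\EE[U_i\mid O'_i]$, which gives
\begin{equation}\label{eq:stein}
\EE\langle R_i',JR_i'\rangle=-\EE\langle R_i',\varphi_i\rangle-\EE\langle R_i',\epsilon_i\rangle .
\end{equation}

Let $R_i^\circ=R_i-\Delta_i$. The pair $(U_i,R_i^\circ)$ has the same law as $(U_i,R_i')$, and $\EE\langle R_i^\circ,\varphi_i\rangle=\EE\langle R_i^\circ,\varphi\rangle$. The $R_i^\circ$ are independent with mean zero. Put
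\[
A=\sum_i\EE\langle R_i^\circ,JR_i^\circ\rangle .
\]
Since $\EE\langle\varphi,J^{-1}\varphi\rangle=d$, Cauchy--Schwarz gives $|\EE\langle\sum_iR_i^\circ,\varphi\rangle|\le\sqrt{Ad}\le(A+d)/2$. Summing \eqref{eq:stein} over $i$, we obtain
\[
A\le d+2\Big(\sum_i\EE\|R_i^\circ\|^2\Big)^{1/2}\big((ny^2+y)d\big)^{1/2}.
\]
Also $R_i^\circ$ is orthogonal to $J\Delta_i$, so $\tr(KJ)\le A+\sum_i\EE\|\Delta_i\|^2$.

Now average over $x$. We have $\sum_i\EE\|R_i^\circ\|^2\le Md$, and $ny^2+y\to0$ as $n\to\infty$. Together with \eqref{eq:Delta}, this proves \eqref{eq:fisher}.

\subsection{Completing the Proof}
Let $\Psi_0\sim N(0,MI)$ be independent of everything else. Since $Y-(V+\Psi_0)=U_0-\Psi_0$ has mean square at most $2Md$,
\[
h(Y\mid G)-h(V+\Psi_0\mid G)=h(Y\mid V+\Psi_0,G)-h(V+\Psi_0\mid Y,G)\le\frac d2\ln2 .
\]
Add to $\Psi_0$ a further Gaussian noise of covariance $M\widetilde K$, independent of everything else given $G_1$. Call the sum $\Psi$. Given $G$, its covariance is $\Sigma=M(I+\widetilde K)$. Adding this noise cannot decrease the entropy, and $h(Y\mid X)\ge h(V\mid X)$. Hence
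\begin{equation}\label{eq:split}
I(X;Y)\le O(d)+I(X;V+\Psi\mid G)+\big[h(V+\Psi\mid X,G)-h(V\mid X)\big].
\end{equation}
By $\EE[\widetilde K\mid X]=K$ and \eqref{eq:fisher}, we have $\EE\tr(\Sigma J)\le M(2d+o(d))$. By (F4) and Jensen's inequality, the bracket in \eqref{eq:split} is at most $\frac d2\ln M+O(d)$ for large $n$.

It remains to bound the mutual information in \eqref{eq:split}. Let
\[
\zeta=\sum_iR_i-\sum_i\widetilde{R_i}(G_2).
\]
Given $X$, the two sums are independent and have the same mean. The first has covariance at most $K$. By (F1) and Cauchy--Schwarz, the second has covariance at most $naK=MK$. Thus $\EE[\zeta\zeta^{\mathsf T}\mid X]\preceq(1+M)K$.

Given $(O,G)$, the vector $V+\Psi$ is a known shift of $\zeta+Z+\Psi$. Given $X$, the vector $\zeta$ is independent of $\Sigma$. Using \eqref{eq:O} and then \eqref{eq:shape},
\begin{align*}
I(X;V+\Psi\mid G)&\le I(X;O\mid G)+\tfrac12\EE\langle\zeta,\Sigma^{-1}\zeta\rangle\\
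&\le d+\EE\tr\big((I+\widetilde K)^{-1}K\big)\\
&\le2d+\EE\|K-\widetilde K\|_1=O(d).
\end{align*}
Substitution in \eqref{eq:split} proves \eqref{eq:goal} and the lemma.

\end{document}
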